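# When Are Graph Recurrent Neural Networks Optimal Forecasters? A Dichotomy for Hidden Jump Processes on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph recurrent neural network (GRNN) stores its memory at the nodes and communicates only along edges, whereas the Bayes forecast of a partially observed graph process uses the whole past of the whole graph. We determine when this restriction is harmless. We consider finite-state, continuous-time Markov processes on bounded-degree graphs, in which nodes jump one at a time at bounded rates that depend on their neighbors. On any hyperfinite family of graphs, such as planar graphs or grids, a single ungated GRNN with random node labels and a small enough sampling period approximates the Bayes forecast at a given horizon to any prescribed accuracy, on average over nodes and over a long enough time. Its weights do not depend on the graph, the rates or the initial state, and no mixing, stationarity or observability is assumed. On every other bounded-degree family, some processes force a constant error, whatever the width and even with node gates, edge gates or finite-precision time gates. The positive result is an existence theorem, and it is false for synchronous discrete-time dynamics. Its proof combines an information bound with analytic continuation in the forecast horizon.

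## I. Introduction

Graph recurrent neural networks are a standard tool for forecasting traffic, epidemics and sensor readings [1]–[3]. Ruiz, Gama and Ribeiro [1] gave them a general formulation in which the hidden state is a graph signal updated by graph filters. The number of parameters then depends neither on the size of the graph nor on the length of the sequence. They proved equivariance and stability, extending [4], and proposed time, node and edge gates to capture dependencies that are long in time or in space.

These properties do not say whether a GRNN can forecast well. When part of the state is hidden, the optimal forecast at a node need not be local, even if the dynamics are. An old or distant measurement can change the interpretation of everything the node has seen. A network of fixed size could therefore fall behind the optimal forecaster as the graph grows, and one may hope that gates prevent this.

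For continuous-time dynamics with finitely many states per node, bounded local rates and bounded degree, we show that the answer depends only on the geometry of the graphs. A family is *hyperfinite* if its graphs break into pieces of bounded size once a small fraction of the edges is removed.

- On a hyperfinite family, one ungated GRNN with random node labels and fast enough sampling is near-optimal for all such processes over given alphabets, on average over nodes and time (Theorem 1). The benchmark knows the graph, the rates and the initial state, and watches every node continuously. With informative noisy sensors, the same holds for estimating the hidden state (Corollary 1).
- On every other family, there are processes on which all GRNNs with a given filter length and sampling period lose a constant, even if they are designed for the process (Theorem 2). Node gates, edge gates and finite-precision time gates do not remove the loss.

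Related work on graph neural networks includes universality with random features [5]–[7]. It concerns the approximation of a given function and does not show that Bayes forecasts are local. For a single hidden Markov chain, Sharan, Kakade, Liang and Valiant [8] proved that a short window predicts well on average without mixing; see also [9]. Their window is logarithmic in the number of hidden states, hence linear in the number of nodes here. Rebeschini and van Handel obtained dimension-free local filters under high-temperature assumptions [10]. They also showed that conditioning can create phase transitions, and proved filter stability for a class of translation-invariant continuous-time lattice models [11].

The closest result is due to El Alaoui and Montanari [12]. For static estimation on amenable graphs, they show that local posteriors are accurate if a small positive fraction of the unknowns is revealed, and they exhibit a gap on random regular graphs. We use their comparison of boundary and volume, together with the pinning idea of [13]. In forecasting, however, the unknowns lie in the future and none is revealed. Our main new step replaces this side information by observations from a very short time interval, and carries their effect to the full horizon by analytic continuation. Section V-B shows that information bounds alone cannot give the result. Other borrowed tools are credited where they are used.

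Section II sets up the problem. Section III gives the optimality theorem and Section IV its converse. Section V treats two examples, and Section VI concludes. The main proofs are in the appendices.

## II. Hidden Graph Processes and GRNNs

### A. Hidden graph processes

Let $G=(V,E)$ be a simple undirected graph with $N$ nodes and adjacency matrix $\mathbf S$. For $A\subseteq V$, let $\partial A$ be the set of edges with exactly one endpoint in $A$.

Fix finite alphabets $\mathcal X,\mathcal Y$ and put $M=|\mathcal X||\mathcal Y|$. At time $s\ge0$, node $v$ has state $\xi_s(v)=(x_s(v),y_s(v))\in\mathcal X\times\mathcal Y$. The symbol $x_s(v)$ is visible and $y_s(v)$ is hidden. The process $\xi$ is a continuous-time Markov chain in which one node jumps at a time. In configuration $\xi$, node $v$ jumps to $z\ne\xi(v)$ at rate $c_v(\xi,z)$.

**AS1.** All degrees are at most $\Delta$, where $\Delta\ge2$.

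**AS2.** The rate $c_v(\xi,z)$ depends on $\xi$ only through the states of $v$ and its neighbors, and $\sum_z c_v(\xi,z)\le1$.

The rates may vanish and may differ from node to node. The initial configuration is deterministic and arbitrary. After a change of time unit, the model includes SIS and SIR epidemics, voter models, and Glauber dynamics at any temperature.

Fix a horizon $h>0$, let $\mathbf e(\cdot)$ denote one-hot encoding, and let $\mathcal F_s$ be generated by the visible symbols of all nodes during $[0,s]$. The *oracle forecast* and its risk are

$$
\mathbf p_s(v)=\mathbb E[\mathbf e(x_{s+h}(v))\mid\mathcal F_s],\qquad R_v(s)=\mathbb E\|\mathbf p_s(v)-\mathbf e(x_{s+h}(v))\|^2 .
$$

Unmarked norms are Euclidean.

### B. GRNNs and regret

The network samples the process with period $\tau=h/k$, so its task is $k$-step prediction. Each node draws once an independent uniform label $\lambda(v)\in\{1,\dots,Q\}$. Row $v$ of the input $\mathbf X_t$ is $[\mathbf e(x_{t\tau}(v)),\mathbf e(\lambda(v))]$. We use the ungated GRNN of [1] with two filter taps and a linear readout:

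$$
\mathbf Z_t=\tanh\big(\mathbf X_t\mathbf A_0+\mathbf S\mathbf X_t\mathbf A_1+\mathbf Z_{t-1}\mathbf B_0+\mathbf S\mathbf Z_{t-1}\mathbf B_1\big),\qquad \hat{\mathbf P}_t=\mathbf Z_t\mathbf C, \tag{1}
$$

with $\mathbf Z_0=\mathbf 0$. Row $v$ of $\hat{\mathbf P}_t$ is the forecast $\hat{\mathbf p}_t(v)$. The *regret* of a forecaster is

$$
\mathrm{Reg}_T=\frac1{NT}\sum_{t=1}^T\sum_{v\in V}\mathbb E\|\hat{\mathbf p}_t(v)-\mathbf p_{t\tau}(v)\|^2 . \tag{2}
$$

By orthogonality, each summand equals the excess risk $\mathbb E\|\hat{\mathbf p}_t(v)-\mathbf e(x_{t\tau+h}(v))\|^2-R_v(t\tau)$.

### C. Hyperfinite families

**Definition 1** (Hyperfiniteness [14])**.** A family $\mathfrak G$ of graphs is *hyperfinite* if for every $\beta>0$ there is $b$ such that each $G\in\mathfrak G$ has a partition into sets of at most $b$ nodes with at most $\beta N$ edges between different sets.

Separator theorems show that bounded-degree planar graphs, and more generally bounded-degree graphs excluding a fixed minor, are hyperfinite [15]. So are grids and nearest-neighbor graphs in a fixed dimension [16]. Expanders of unbounded size are not.

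## III. Optimality of GRNNs

**Theorem 1** (Universal forecasting)**.** *Let $\mathfrak G$ be a hyperfinite family satisfying AS1. Fix $\mathcal X$, $\mathcal Y$, $h>0$ and $\varepsilon>0$. There are integers $k,Q,T_0$ and one GRNN (1) such that*

$$\mathrm{Reg}_T\le\varepsilon$$

*for every $G\in\mathfrak G$, every process on $G$ satisfying AS2, and every $T\ge T_0$.*

*Proof.* See Appendix B.

The weights are chosen before the graph and the process. The network thus adapts to unknown dynamics through its hidden state alone, within a time that does not grow with $N$. The theorem applies at phase transitions, and to processes whose mixing time is exponential in $N$. The width produced by the proof is very large, and we make no claim about training.

The core of the proof is a statement about one block of nodes. Fix a graph $\mathcal B$ with node set $B$. An *environment* consists of a graph satisfying AS1 that contains $\mathcal B$ as an induced subgraph, rates satisfying AS2, and an initial configuration. Below, $C$ denotes constants that depend only on $\Delta$, $M$ and $h$.

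**Proposition 1** (Block forecasters)**.** *For every $\varepsilon\in(0,1/2)$ there are $\eta\in(0,1]$, with $h/\eta$ an integer, and $\Lambda\le\exp(C\log^2(1/\varepsilon))$ with the following property. For every $\mathcal B$ and every integer $J\ge2$, there are probability vectors $\mathbf g_j(v)$, for $1\le j\le J$ and $v\in B$, each a fixed function of the visible trajectory of $B$ on $[0,j\eta]$, such that in every environment*

$$
\frac1J\sum_{j=1}^J\sum_{v\in B}\Big(\mathbb E\|\mathbf g_j(v)-\mathbf e(x_{j\eta+h}(v))\|^2-R_v((j-1)\eta)\Big)\le\varepsilon|B|+\Lambda\Big(|\partial B|+|B|\frac{\log J}{J}\Big). \tag{3}
$$

*For all large $i$, depending on $\mathcal B$, $J$ and $\varepsilon$, these functions can be taken to use only the samples at multiples of $\eta/2^i$.*

*Proof.* See Appendix A.

The essential point is that $\Lambda$ does not depend on the block. The argument has three steps.

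1. In the long run, the block exchanges information with its environment at a rate of order $|\partial B|$.
2. Suppose the forecaster waits a short time $\eta$ and reads a sparse random set of nodes during the wait. The outside then tells it almost nothing more about a typical node *during that wait*.
3. The difference between the forecasts made with and without the outside is close to a bounded analytic function of the horizon. Since it is very small on $[0,\eta]$, it is small at $h+\eta$.

Waiting costs only $O(\eta)$, because a given node rarely jumps in that time.

**Remark 1** (Stability)**.** The features of the network in Theorem 1 depend on one another acyclically, so unrolling (1) gives a network whose depth does not grow with $t$. On shift operators of bounded norm, $N^{-1/2}\hat{\mathbf P}_t$ is therefore Lipschitz in $\mathbf S$, from the operator norm to the Frobenius norm, with a constant independent of $t$ and $N$. In this setting, the growth in $t$ allowed by the stability bounds of [1] is not needed for near-optimal forecasting.

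## IV. Limits of Gated GRNNs

The converse uses only the speed at which a network can move information.

**Definition 2** (Local forecasters)**.** A forecaster is *$K$-local*, for an integer $K\ge1$, if $\hat{\mathbf p}_t(v)$ is a function of randomness independent of the process and of the samples $x_{t'\tau}(u)$ with $1\le t'\le t$ and $\operatorname{dist}(u,v)\le K(t-t'+1)$. The function may depend on $v$, $t$, the graph and the law of the process.

The forecaster has an *$L$-bit broadcast* if, at each step, all nodes also receive a common $L$-bit message, which they may store. The message may be computed from all samples taken so far.

Network (1) is 1-local. The node-gated and edge-gated GRNNs of [1] are $K$-local for a $K$ determined by their filter lengths and depth, whatever their width. Time gates are scalars shared by all nodes, so finite-precision time gates are a broadcast.

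**Theorem 2** (Converse)**.** *Let $\mathfrak G$ satisfy AS1 and not be hyperfinite, and fix $h>0$. There are finite alphabets $\mathcal X,\mathcal Y$ and constants $c,s_0>0$ such that the following hold.*

*(a) For all $K,L,k,T$ with $T\tau\ge s_0$, some $G\in\mathfrak G$ carries a process satisfying AS2 on which every $K$-local forecaster with an $L$-bit broadcast has $\mathrm{Reg}_T\ge c$.*

*(b) Suppose also that, for some $\kappa>0$, every $G\in\mathfrak G$ satisfies $|\partial A|\ge\kappa|A|$ whenever $|A|\le N/2$. Then for all $K$ and $k$, every large enough $G\in\mathfrak G$ carries a process satisfying AS2 on which every $K$-local forecaster without broadcast has $\mathrm{Reg}_T\ge c$ for all $T\ge s_0/\tau$.*

*Proof.* See Appendix C.

The constant $c$ does not depend on the filter length or the sampling period. In (a) the graph may depend on $T$. In (b) it does not, so the loss persists after the receptive field has covered the whole graph. Theorems 1 and 2(a) together show that, for a bounded-degree family, **the conclusion of Theorem 1 holds for all alphabets and accuracies if and only if the family is hyperfinite.**

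## V. Examples

### A. Tracking a hidden epidemic

Suppose that the health of each individual is hidden and is tested at random times by a noisy test. The following assumption describes such sensors.

**AS3.** The visible alphabet is $\{0,1\}\times\mathcal O$, and visible symbols change only through readings. Readings occur at each node at rate $\rho>0$. A reading flips the first coordinate and draws the second from $W(\cdot\mid y(v))$. The rows of the $|\mathcal Y|\times|\mathcal O|$ matrix $W$ are linearly independent.

**Corollary 1** (Filtering without decay of correlations)**.** *Fix $\rho$ and $W$. For processes satisfying AS2 and AS3, Theorem 1 remains true, for a suitable sampling period, when $\mathbf p_s(v)$ in (2) is replaced by the nonlinear filter $\boldsymbol\pi_s(v)=\mathbb E[\mathbf e(y_s(v))\mid\mathcal F_s]$.*

*Proof.* See Appendix B.

The test may be arbitrarily noisy, and the infection rates need not be known. The guarantee is an average one and is not computationally efficient, but it needs neither weak interactions nor translation invariance; compare [10], [11].

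### B. Synchronous dynamics

Theorem 1 fails if all nodes update simultaneously in discrete time. The following is a spatial version of Blackwell's example [11, Example 2.1]. On the path $1,\dots,N$, take independent uniform bits $b_t(v)$, put $b_t(0)=0$, and display

$$x_t(v)=\big(b_t(v)\oplus b_t(v-1),\ b_{t-1}(v)\big).$$

This is a finite-state process with nearest-neighbor updates, in which each bit is drawn one step before it is used.

At time $t$, the oracle recovers $b_t(v)$ by summing the first coordinates at nodes $1,\dots,v$. For $v>K+1$, flipping all the bits $b_t(1),\dots,b_t(N)$ does not change the view of a $K$-local forecaster at $v$. Its best forecast of $x_{t+1}(v)$ is uniform on four symbols, while the oracle's is uniform on two. The regret is at least $\frac14(1-\frac{K+1}N)$.

Paths are hyperfinite, and here an interval lacks only one bit of outside information per step. That one bit spoils the forecast at all of its nodes. Proposition 1 shows that continuous-time dynamics cannot sustain this effect.

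## VI. Conclusions

For finite-state jump processes with bounded local rates on bounded-degree graphs, hyperfiniteness is exactly the condition under which GRNNs of fixed size can match the Bayes forecast on average, uniformly over graphs, processes and long sequences. When it holds, one ungated network with random labels and fast sampling serves all dynamics over given alphabets. When it fails, node, edge and finite-precision time gates cannot restore this guarantee. These results concern what can be represented. Gates may still reduce the width or ease training, and the width needed for natural classes of processes remains open.

## Appendix A: Proof of Proposition 1

Throughout, $\eta\le\min\{1,h\}$ and information is measured in nats.

**Lemma 1** (Decoupling)**.** *There is a law $\mu$ on trajectories of $B$ over $[0,J\eta]$, not depending on the environment, with the following property. For each environment $\mathfrak e$ there is a law $\mu_{\mathfrak e}$ on trajectories of $V\setminus B$ such that the law of $\xi$ satisfies*

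$$\mathbb P_{\mathfrak e}\le e^{\Gamma_{\mathfrak e}}\,\mu\otimes\mu_{\mathfrak e},\qquad \Gamma_{\mathfrak e}=C\big(J|\partial B|+|B|\log J\big).$$

*Proof.* Define rates $c'\ge c$ as follows. At the endpoints of edges in $\partial B$, set every rate to 1. At the other nodes of $B$, round each rate up to an element of $\{1/J,2/J,\dots,1\}$. Leave all other rates unchanged.

Under $c'$, the trajectories of $B$ and $V\setminus B$ are independent. The density of the original law with respect to the new one is

$$\prod_{\text{jumps}}\frac{c}{c'}\;\exp\Big(\int_0^{J\eta}\sum_{v,z}(c'_v-c_v)(\xi_s,z)\,ds\Big)\le\exp\big(2MJ|\partial B|+M|B|\big).$$

Counting initial states and rate tables, the new law on $B$ belongs to a fixed list of at most $M^{|B|}J^{|B|M^{\Delta+2}}$ laws. Let $\mu$ be their average. ∎

Let $\mathcal A$ be the generator of $\xi$, and put $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,2h])<1/(4\Delta)\}$. Part (i) of the next lemma is a classical estimate for spin systems; see [17], [18].

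**Lemma 2** (Continuation in the horizon)**.**

*(i) If $f$ depends on one node and $\|f\|_\infty\le1$, then $\|\mathcal A^nf\|_\infty\le n!(2\Delta)^n$ for all $n$, and $\|e^{\zeta\mathcal A}f\|_\infty\le2$ for $\zeta\in\Omega$.*

*(ii) There are $\theta\in(0,1)$ and $C_0\ge1$, depending only on $\Delta$ and $h$, such that every analytic $g$ with $|g|\le4$ on $\Omega$ satisfies*

$$|g(s)|\le4\theta^n+2(C_0/\eta)^n\sum_{l=1}^n|g(l\eta/n)|\qquad(0\le s\le2h,\ n\ge1).$$

*Proof.* (i) Write $\mathcal A=\sum_u\mathcal A_u$, where $\mathcal A_u$ contains the jumps of $u$. The operator $\mathcal A_u$ has norm at most 2 and annihilates functions that do not depend on $u$. Applied to any other function, it adds at most $\Delta$ nodes to the set on which that function depends.

Hence $\mathcal A^nf$ is a sum of at most $\prod_{i<n}(1+i\Delta)\le n!\Delta^n$ terms, each of norm at most $2^n$. It follows that $\|e^{\zeta\mathcal A}f\|_\infty\le2$ for $|\zeta|\le1/(4\Delta)$. This extends to $\Omega$ because $e^{s\mathcal A}$ is a contraction for real $s\ge0$.

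(ii) Let $P$ be the polynomial of degree less than $n$ that agrees with $g$ at the points $l\eta/n$, and let $D$ be the diameter of $\Omega$. On $\Omega$, the $l$th Lagrange basis polynomial is bounded by

$$\frac{(Dn/\eta)^{n-1}}{(l-1)!\,(n-l)!}\le\frac{(2Dn/\eta)^{n-1}}{(n-1)!}\le(2eD/\eta)^{n-1}.$$

Thus $|P|\le m_0:=(C_0/\eta)^n\sum_l|g(l\eta/n)|$ on $\Omega$, with $C_0=\max\{1,2eD\}$.

Let $\psi$ map $\Omega$ conformally onto the unit disc, and set

$$\theta=\max_{s,s'\in[0,2h]}\left|\frac{\psi(s)-\psi(s')}{1-\overline{\psi(s')}\psi(s)}\right|<1 .$$

Divide $(g-P)\circ\psi^{-1}$ by the Blaschke product of its $n$ known zeros. The maximum principle gives $|g(s)-P(s)|\le(4+m_0)\theta^n$, so $|g(s)|\le4\theta^n+2m_0$. ∎

A *pin* after time $a$ is a triple $(u,\sigma,x_{a+\sigma}(u))$, where $u$ is uniform on $B$, $\sigma\in[0,1]$, and $(u,\sigma)$ is independent of the process. The next lemma says that, once the configuration at time $a$ is known, sparse pins say little about the future of a given node.

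**Lemma 3** (Sparse pins)**.** *Let $\delta\in(0,1]$ and let $\Pi$ be a list of at most $\delta|B|$ independently placed pins after time $a$. For every node $v$ and every $s\in[0,2h]$,*

$$\mathbb E\big\|\mathbb E[\mathbf e(x_{a+s}(v))\mid\xi_{[0,a]},\Pi]-\mathbb E[\mathbf e(x_{a+s}(v))\mid\xi_a]\big\|^2\le C\sqrt\delta .$$

*Proof.* Use the graphical construction [17]. Each node has an independent rate-one Poisson clock with independent uniform marks, which decide its jumps.

Suppose that the clocks in a set $O$ are switched off after time $a$. If this alters the trajectory of $u$ before time $a+s$, trace back the first times of disagreement. This gives a path $u_0\in O,u_1,\dots,u_l=u$, with $l\ge0$, such that the clocks of $u_1,\dots,u_l$ ring in this order during $(a,a+s]$. For a given path, this has probability at most $s^l/l!$.

Let $A$ be the ball of radius $r$ about $v$, and let $Y$ be a coordinate of $\mathbf e(x_{a+s}(v))$. Let $Y'$ be its value when the clocks outside $A$ are switched off. Let $\Pi'$ be the value of $\Pi$ when the clocks inside $A$ are switched off. Counting paths gives

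$$\mathbb P(Y\ne Y')\le\sum_{l>r}\frac{(\Delta s)^l}{l!}\le\Delta^{-r}e^{2h\Delta^2},\qquad \mathbb P(\Pi\ne\Pi')\le\delta|A|e^{\Delta}\le\delta\Delta^{r+1}e^\Delta .$$

Choose $r$ with $\delta^{-1/2}\le\Delta^r<\Delta\delta^{-1/2}$. Both probabilities are then at most $C\sqrt\delta$.

Now condition on $\xi_{[0,a]}$. The bounds above still hold, and $Y'$ is independent of $\Pi'$. Let $\phi(\Pi)$ be the sign of $\mathbb E[Y\mid\Pi]-\mathbb EY$. Since $\mathbb E[\phi(\Pi')(Y'-\mathbb EY')]=0$,

$$\mathbb E\big|\mathbb E[Y\mid\Pi]-\mathbb EY\big|=\mathbb E[\phi(\Pi)(Y-\mathbb EY)]\le2\mathbb P(\Pi\ne\Pi')+2\mathbb P(Y\ne Y').$$

The absolute value on the left is at most 1, so it bounds its own square. Sum over coordinates. ∎

*Proof of Proposition 1.* First let the environment $\mathfrak e$ be random, with a finitely supported law, and allow the forecasters to depend on that law.

**Step 1: information.** Let $\mathcal G_j$ be generated by the visible trajectory of $B$ on $[0,j\eta]$. Put $\mathcal H_j=\sigma(\mathfrak e)\vee\mathcal F_{j\eta}$ and $I_j=I(\mathcal H_j;\mathcal G_{j+1}\mid\mathcal G_j)$. Let $\Xi$ consist of $\mathfrak e$ and the full trajectory of $V\setminus B$ on $[0,J\eta]$.

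Since $\mathcal H_j\subseteq\sigma(\Xi)\vee\mathcal G_j$, the chain rule gives

$$\sum_{j=0}^{J-1}I_j\le I(\Xi;\mathcal G_J)\le\mathbb E\,\Gamma_{\mathfrak e}. \tag{4}$$

The last inequality follows from Lemma 1, because mutual information is at most the relative entropy of the joint law with respect to any product law.

**Step 2: pinning.** Fix $j<J$, an integer $n\ge1$ and $\delta\in(0,1]$. Put $a=j\eta$ and $s_l=l\eta/n$. Place $\lceil\delta|B|\rceil$ pins $\Pi_1,\Pi_2,\dots$ after time $a$, independently and uniformly on $B\times\{s_1,\dots,s_n\}$. They are functions of $\mathcal G_{j+1}$ and of independent randomness. By the chain rule, there is a deterministic $i$ with $0\le i<\delta|B|$ such that $\Pi=(\Pi_1,\dots,\Pi_i)$ satisfies

$$I(\mathcal H_j;\Pi_{i+1}\mid\mathcal G_j,\Pi)\le\frac{I_j}{\delta|B|}.$$

Define

$$\mathbf d_v(s)=\mathbb E[\mathbf e(x_{a+s}(v))\mid\mathcal H_j,\Pi]-\mathbb E[\mathbf e(x_{a+s}(v))\mid\mathcal G_j,\Pi].$$

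The information above is the expected relative entropy between these two conditional laws, averaged over $v\in B$ and $s\in\{s_1,\dots,s_n\}$. By Pinsker's inequality,

$$\sum_{v\in B}\sum_{l=1}^n\mathbb E\|\mathbf d_v(s_l)\|^2\le 2nI_j/\delta. \tag{5}$$

**Step 3: continuation.** Put $\mathbf m_v(s)=\mathbb E[\mathbf e(x_{a+s}(v))\mid\mathfrak e,\xi_a]$ and

$$\tilde{\mathbf d}_v(s)=\mathbb E[\mathbf m_v(s)\mid\mathcal H_j,\Pi]-\mathbb E[\mathbf m_v(s)\mid\mathcal G_j,\Pi].$$

Both conditioning fields are contained in $\sigma(\mathfrak e,\xi_{[0,a]},\Pi)$. Lemma 3 and Jensen's inequality therefore give

$$\mathbb E\|\mathbf d_v(s)-\tilde{\mathbf d}_v(s)\|^2\le C\sqrt\delta\qquad(0\le s\le2h). \tag{6}$$

For each outcome, a coordinate of $\tilde{\mathbf d}_v$ is a difference of two convex combinations of functions $s\mapsto e^{s\mathcal A}f(\xi)$. By Lemma 2(i), it extends analytically to $\Omega$ and is bounded there by 4. Apply Lemma 2(ii) at $s=h+\eta$, square, and use (5) and (6). With $\Theta=n^2(C_0/\eta)^{2n}$, we obtain

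$$\sum_{v\in B}\mathbb E\|\mathbf d_v(h+\eta)\|^2\le C|B|\theta^{2n}+C\Theta\big(|B|\sqrt\delta+I_j/\delta\big). \tag{7}$$

**Step 4: risks.** Consider the target $\mathbf e(x_{a+\eta+h}(v))$. Node $v$ jumps in an interval of length $\eta$ with probability at most $\eta$, and the squared loss of a probability vector lies in $[0,2]$. So $\mathbf p_a(v)$ has risk at most $\mathbb ER_v(a)+2\eta$ for this target.

The conditional mean of the target given $(\mathcal H_j,\Pi)$ does at least as well. The conditional mean given $(\mathcal G_j,\Pi)$ has risk larger than that one by exactly $\mathbb E\|\mathbf d_v(h+\eta)\|^2$. Let $\mathbf g_{j+1}(v)$ be the conditional mean given $\mathcal G_{j+1}$, which does at least as well as the latter.

Average over $j$ and use (4) and (7). The expected left side of (3) is at most

$$|B|\big(2\eta+C\theta^{2n}+C\Theta\sqrt\delta\big)+\frac{C\Theta}{\delta}\Big(\mathbb E|\partial B|+|B|\frac{\log J}J\Big).$$

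Choose $\eta$ of order $\varepsilon$ with $h/\eta$ an integer, then $n$ of order $\log(1/\varepsilon)$, and then $\delta$ of order $(\varepsilon/\Theta)^2$, so that the first bracket is at most $\varepsilon/2$. Set $\Lambda=C\Theta/\delta\le\exp(C\log^2(1/\varepsilon))$. None of these choices depends on $\mathcal B$, $J$ or the law of $\mathfrak e$.

**Step 5: one forecaster for all environments.** The admissible tuples $\mathbf g=(\mathbf g_j(v))$ form a closed bounded convex subset of a finite power of $L^2(\mu)$, so this set is weakly compact. Let $F(\mathbf g,\mathfrak e)$ be the left side of (3) minus the right side, with $\varepsilon/2$ in place of $\varepsilon$. It is convex in $\mathbf g$ and, by Lemma 1, norm-continuous. It is therefore weakly lower semicontinuous.

Fan's minimax theorem [19] allows the exchange of $\min$ and $\sup$ for a function that is convex and lower semicontinuous on a compact convex set in one variable, and affine on a convex set in the other. Taking the second variable to be the finitely supported law of $\mathfrak e$, Step 4 gives

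$$\min_{\mathbf g}\sup_{\mathfrak e}F(\mathbf g,\mathfrak e)=\sup_{\text{laws of }\mathfrak e}\ \min_{\mathbf g}\mathbb EF(\mathbf g,\mathfrak e)\le0 .$$

Finally, replace each $\mathbf g_j(v)$ by its $\mu$-conditional mean given the visible samples at the multiples of $\eta/2^i$ in $[0,j\eta]$. Trajectories are right-continuous, so these martingales converge to $\mathbf g_j(v)$ in $L^2(\mu)$ as $i\to\infty$. Since $|\partial B|\le\Delta|B|$, Lemma 1 makes the convergence uniform over environments. For large $i$, the replacement costs at most $\varepsilon|B|/2$. ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

Local partitions of hyperfinite graphs go back to [20]. The next proof follows the quasi-tiling argument of [21].

**Lemma 4** (Local partition)**.** *Let $\mathfrak G$ be hyperfinite and satisfy AS1, and let $\beta>0$. There are $b,r,Q_0$ and a rule that, given independent uniform node colors in $\{1,\dots,Q_0\}$, partitions any $G\in\mathfrak G$ into blocks with the following properties.*

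- *Each block has at most $b$ nodes, and their colors are distinct.*
- *The block of $v$ lies in, and is determined by, the colored ball of radius $r$ about $v$.*
- *The expected number of edges between blocks is at most $\beta N$.*

*Proof.* Put $\gamma=\beta/(1+4\Delta)$, and take $b$ from Definition 1 for the value $\gamma^3$. A *tile* is a connected set $A$ with $|A|\le b$ and $|\partial A|\le\gamma^2|A|$. It is *usable* if none of its nodes shares its color with another node within distance $2b$. Distinct usable tiles with the same set of colors are disjoint.

Go through the subsets of $\{1,\dots,Q_0\}$ in a fixed order. At each stage, every usable tile $A$ with that color set turns its unassigned nodes into a block, provided there are at least $\gamma|A|$ of them. Nodes left at the end become singletons. There are $2^{Q_0}$ stages, each of bounded range, which gives $r$.

Consider a cut edge that does not join two leftover nodes. It belongs to $\partial A$ for a tile $A$ that first claimed one of its endpoints. Such a tile creates a block of at least $\gamma|A|$ nodes, so there are at most $\gamma N$ of these edges.

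To count leftover nodes, take the partition from Definition 1, whose parts may be assumed connected. Parts that are not tiles cover at most $2\gamma N$ nodes. A usable part keeps at most a $\gamma$ fraction of its nodes unassigned. A tile is unusable with probability at most $b\Delta^{2b+1}/Q_0$, which is at most $\gamma$ for large $Q_0$. So at most $4\gamma N$ nodes are left over in expectation, and the expected cut is at most $(1+4\Delta)\gamma N$. ∎

A *local rule* of radius $r$ and window $w$ computes a probability vector $\mathbf f_t(v)$ from the rooted, labeled ball of radius $r$ about $v$ and the last $w$ samples in that ball. We implement such rules by flooding with random identifiers, in the spirit of [5], [6].

**Lemma 5** (Implementation)**.** *For every local rule and every $\varepsilon'>0$, there are a GRNN (1) and $t_0$ such that the following hold under AS1 for all $t\ge t_0$. The output $\hat{\mathbf p}_{t+r+2}(v)$ is within $\varepsilon'$ of a probability vector. If the labels within distance $r+1$ of $v$ are distinct, it is within $\varepsilon'$ of $\mathbf f_t(v)$.*

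*Proof.* We first use Boolean features. Each feature tests whether $\ell\ge1$, where $\ell$ is an integer affine combination of the current inputs, the previous features, and their sums over neighbors.

A shift register holds at step $t$ the last $w$ samples of the node. At step $t+1$, further features record all statements of the forms "my label is $q$ and my sample at lag $i$ is $x$" and "my label is $q$ and a neighbor has label $q'$". Each of $r$ further groups of features takes the OR of the preceding group over the closed neighborhood.

At step $t+r+1$, node $v$ thus holds the true statements of all nodes within distance $r$. If the labels are distinct, these statements and its own label determine $\mathbf f_t(v)$. A last group has one AND feature for each Boolean assignment of these data. Exactly one of them is active at step $t+r+2$, and the readout maps it to the required probability vector. Inconsistent assignments are mapped to an arbitrary probability vector.

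Now replace each test by $z=\tanh(g(\ell-1/2))$, and each Boolean feature by $(z+1)/2$. The constant 1 and the degree are linear functions of $\mathbf X_t$ and $\mathbf S\mathbf X_t$, and an always-true feature supplies the constant in the readout. So the network has the form (1).

The dependence among features is acyclic and the degrees are bounded. By induction along this dependence, as $g\to\infty$ each $(z+1)/2$ converges to its Boolean value, uniformly over graphs, inputs and all steps after a fixed initial period. ∎

*Proof of Theorem 1.* Assume $\varepsilon<1$.

**Step 1: a local rule.** Take $\eta$ and $\Lambda$ from Proposition 1 with accuracy $\varepsilon/4$. Choose $\beta$ and $J$ so that $\Lambda(2\beta+J^{-1}\log J)\le\varepsilon/4$. Take $b,r,Q_0$ from Lemma 4. Let $Q$ be a multiple of $Q_0$, and use the labels modulo $Q_0$ as colors.

Order each block by color. Only finitely many ordered graphs occur as blocks. Hence, for all large $i$, the period $\tau=\eta/2^i$ serves all their block forecasters.

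For $t\tau>J\eta$, let $\mathbf f_t(v)$ be the average over $j\le J$ of $\mathbf g_j(v)$, applied to the samples of the block of $v$ in $[t\tau-j\eta,t\tau]$. This is a local rule whose radius $r$ depends neither on $i$ nor on $Q$. At earlier steps, let it be any probability vector.

Condition on the labels and on $\xi_{[0,a]}$. The process after time $a$ is an environment with initial configuration $\xi_a$. Its oracle at elapsed time $s$ conditions on $\xi_{[0,a]}$ as well as on $\mathcal F_{a+s}$, so its mean risk is at most $R_v(a+s)$. Therefore (3) holds with all times shifted by $a$.

Sum this inequality over the blocks and over $a=\tau,\dots,T\tau$, and average over the labels. By convexity of the loss, the regret of $\mathbf f$ is at most

$$\frac\varepsilon4+\Lambda\Big(2\beta+\frac{\log J}J\Big)+O\Big(\frac{J\eta}{\tau T}\Big)\le\frac\varepsilon2+O\Big(\frac{J\eta}{\tau T}\Big).$$

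The last term accounts for shifting the time index by at most $J\eta/\tau$.

**Step 2: a GRNN.** Apply Lemma 5 and compare excess risks. There are four additional costs.

- The delay of $r+2$ steps changes the target with probability at most $(r+2)\tau$, which costs at most $2(r+2)\tau$.
- Repeated labels within distance $r+1$ cost $O(\Delta^{2r+4}/Q)$.
- The approximation costs $O(\varepsilon')$.
- The initial period and the shift of the time index cost $O(1/T)$, with a constant that depends only on the network.

Choose $i$ and $Q$ large, then $\varepsilon'$ small, and then $T_0$ large. The total is at most $\varepsilon$, and $k=h/\tau$ is an integer. ∎

*Proof of Corollary 1.* Let $\mathbf q_s(v)\in\mathbb R^{\mathcal O}$ collect the entries of $\mathbf p_s(v)$ whose first coordinate differs from the one currently shown at $v$. Taylor's formula and Lemma 2(i) with $n=2$ give

$$\|\mathbf q_s(v)-\rho h\,\boldsymbol\pi_s(v)W\|_\infty\le4\Delta^2h^2 .$$

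Take the local rule from Step 1 above, with accuracy $\varepsilon_1$. Select the same entries, multiply by a right inverse of $\rho hW$, and project onto the probability simplex. The result is a local rule. For large $T$, its mean squared distance to $\boldsymbol\pi$ is at most $C'(h^2+\varepsilon_1/h^2)$, where $C'$ depends only on $\Delta$, $\rho$ and $W$.

Choose $h$ small and then $\varepsilon_1$ small. Step 2 applies unchanged to the target $\mathbf e(y_{t\tau}(v))$. ∎

## Appendix C: Proof of Theorem 2

The process repeatedly displays words of a code that looks uniformly random locally but is redundant globally. This is the phenomenon behind the entropy example of Ornstein and Weiss [21], and the counting is of the kind used for expander codes [22].

### A. The code

Let $\beta\le1$ be a value for which Definition 1 fails, and put $\kappa=\beta/2$. Given $b$, take $G\in\mathfrak G$ that has no partition as in that definition. Repeatedly remove a nonempty set $A$ with $|A|\le b$ that has fewer than $\kappa|A|$ edges to the remaining nodes. This cuts at most $\kappa N$ edges.

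Let $U$ be the set that remains. Splitting $U$ into singletons would complete a partition, so $|U|>\kappa N/\Delta$. Moreover,

$$\text{every }A\subseteq U\text{ with }|A|\le b\text{ has at least }\kappa|A|\text{ edges to }U\setminus A. \tag{8}$$

In particular, $|U|>b$. For part (b), take instead $U=V$ and $b=\lfloor N/2\rfloor$; we use the smaller of the two values of $\kappa$ in both parts. From now on, neighbors and degrees $d_v\ge1$ refer to the subgraph induced by $U$.

Put $m=\lceil2/\kappa\rceil$ and fix a prime $q\ge6\Delta^2$. Give each $v\in U$ its own $md_v-1$ variables over $\mathbb F_q$. For each neighbor $u$, node $v$ *owns* $m$ linear forms in the variables of $u$ and $v$. We say that these forms *cover* $u$ and $v$. Each node thus owns one more form than it has variables.

**Lemma 6.** *The forms can be chosen so that every collection of them covering at most $b$ nodes is linearly independent.*

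*Proof.* Choose all coefficients independently and uniformly. A minimal dependent collection covers a connected set. For connected $A$ with $|A|\le b$, let $E_A$ be the event that some collection covering exactly $A$ has a vanishing combination with all coefficients nonzero.

The set $A$ has $\nu=m\sum_{v\in A}d_v-|A|$ variables. A fixed combination of this kind is a uniformly random form in them, so it vanishes with probability $q^{-\nu}$. By (8), the number of forms with both covered nodes in $A$ is at most $m\sum_{v\in A}d_v-m\kappa|A|\le\nu-|A|$. Hence $\mathbb P(E_A)\le q^{-|A|}$.

The event $E_A$ is independent of the family of all $E_{A'}$ with $A'\cap A=\emptyset$. By the Lovász local lemma [23], all these events can be avoided if there are $z_A\in(0,1)$ with

$$\mathbb P(E_A)\le z_A\prod_{A'\cap A\ne\emptyset}(1-z_{A'}).$$

Take $z_A=(2/q)^{|A|}$. A node lies in at most $\Delta^{2j}$ connected sets of size $j$, so $\sum_{A'\ni v}z_{A'}\le\sum_{j\ge1}3^{-j}=1/2$. The product is therefore at least $2^{-|A|}$, as required. ∎

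### B. The process

We use a local synchronizer [24]. Each $v\in U$ has a counter $n_v$, initially 0, and a Poisson clock of rate $\gamma=\min\{1,1/(4h)\}$. For each generation $n$ it has a *seed*, which is a value of its variables. Seeds of generation 0 are zero, and later seeds are independent and uniform.

Node $v$ is *ready* if $n_u\ge n_v$ for all its neighbors $u$. When its clock rings while it is ready, it *fires*. It displays the vector $O_v$ of its forms evaluated on the seeds of generation $n_v$, increases $n_v$ by one, and draws its next seed.

The visible symbol consists of $n_v\bmod3$ and the last display. The hidden symbol consists of the last two seeds. Nodes outside $U$ never change.

Neighboring counters differ by at most one. So the residues determine readiness, and the seeds needed by a ready node remain stored until it fires. The process therefore satisfies AS2, with alphabets that depend only on $m$, $q$ and $\Delta$. The counters depend only on the ring times, which are independent of the seeds.

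Call $v$ *active* if it is ready and $n_v\ge1$. Call it *exposed* if, in addition, some nontrivial combination of its pending forms lies in the span of the forms of the same generation that have already been displayed. The constants $c_1,c_2,c_3$ below are positive and depend only on $\kappa$, $\Delta$ and $h$.

**Exposed nodes are frequent.** The time of the $n$th firing of $v$ is distributed as a maximum of at most $(\Delta+1)^n$ sums, each of $n$ independent exponential variables of rate $\gamma$. Hence

$$\mathbb P(n_v(s)<n)\le(2\Delta+2)^ne^{-\gamma s/2},$$

and $\mathbb En_v(s)\ge c_1s$ for large $s$.

By time $s$, at least $\sum_vmd_v(n_v-1)$ forms of positive generations have been displayed. They involve at most $\sum_v(md_v-1)n_v$ seed coordinates. Their number thus exceeds their rank by at least $\sum_v(n_v-m\Delta)$. This excess grows only when an exposed node fires, and then by at most $m\Delta$. So there is $s_0$ such that, for $s\ge s_0$, the expected number of exposed firings satisfies

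$$\gamma\int_0^s\sum_{v\in U}\mathbb P(v\text{ is exposed at }s')\,ds'\ge c_2|U|s. \tag{9}$$

An exposed node stays exposed until its clock rings. With probability at least $e^{-\gamma h}$, it is still exposed at the next sampling time. Thus, for $T\tau\ge s_0$,

$$\frac1T\sum_{t=1}^T\sum_{v\in U}\mathbb P(v\text{ is exposed at }t\tau)\ge c_3|U|. \tag{10}$$

**Exposed nodes cause regret.** By conditioning on its randomness, we may assume that the forecaster is deterministic. Put $s=t\tau$. Suppose that $\hat{\mathbf p}_t(v)$ is measurable with respect to a field $\mathcal L\subseteq\mathcal F_s$ that contains the visible histories of $v$ and its neighbors.

Call an active node *blind* if the law of its pending vector $O_v$ given $\mathcal L$ is within $1/4$ of uniform in $\ell_1$. If $v$ is exposed, the law of $O_v$ given $\mathcal F_s$ is supported on an affine hyperplane, which has uniform measure $1/q\le1/24$. If $v$ is both exposed and blind, these two laws are at $\ell_1$ distance at least 1.

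Put $a=\gamma h\le1/4$. Independently of the past, the clock of $v$ rings in $(s,s+h]$ exactly once with probability $ae^{-a}$, and more than once with probability at most $a^2/2$. With no ring, the symbol is unchanged. With one ring, a ready node displays $O_v$. So whenever $v$ is exposed and blind,

$$\big\|\mathbf p_s(v)-\mathbb E[\mathbf p_s(v)\mid\mathcal L]\big\|_1\ge ae^{-a}-a^2\ge a/2 .$$

The conditional mean is the best $\mathcal L$-measurable approximation in mean square. Therefore

$$\mathbb E\|\hat{\mathbf p}_t(v)-\mathbf p_s(v)\|^2\ge\frac{a^2}{4|\mathcal X|}\,\mathbb P(v\text{ is exposed and blind at }s). \tag{11}$$

### C. Proof of part (a)

Choose a positive integer $n\ge128LT/c_3$, and construct the process with $b=n\Delta^{KT+2}$. Fix $t\le T$, and let $\omega$ be the list of broadcasts up to step $t$. Let $\mathcal L_v$ be generated by the visible histories up to time $t\tau$ within distance $KT$ of $v$ in $G$. We apply (11) with $\mathcal L=\mathcal L_v\vee\sigma(\omega)$.

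Split $U$ into at most $2|U|/n$ groups of at most $n$ nodes. For one group, let $\mathcal C$ be generated by all ring times and by the fields $\mathcal L_v$ of its members. The forms seen in these fields and the pending forms of the members together cover at most $b$ nodes. By Lemma 6, applied in each generation, the vectors $O_v$ of the active members are independent and uniform given $\mathcal C$. Setting $O_v=0$ for inactive members, we get

$$\sum_{v\text{ in the group}}I(O_v;\omega\mid\mathcal C)\le H(\omega)\le LT .$$

By convexity, each term is at least the expected relative entropy, on the event that $v$ is active, between the law of $O_v$ given $(\mathcal L_v,\omega)$ and the uniform law. By Pinsker's inequality, that relative entropy exceeds $1/32$ when $v$ is active but not blind.

The expected number of such nodes in $U$ is therefore at most $64LT|U|/n\le c_3|U|/2$. Combining this with (10), (11) and $|U|>\kappa N/\Delta$ gives

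$$\mathrm{Reg}_T\ge\frac{a^2c_3\kappa}{8\Delta|\mathcal X|}.$$

### D. Proof of part (b)

Put $\alpha=1/(4\Delta+4)$, and let $\vartheta_n$ be the first time at which at least $\alpha N$ nodes have displayed generation $n$. We first show that few nodes display generation $n$ long after $\vartheta_n$.

If $|A|\ge\alpha N$, expansion implies that at least a fraction $\kappa\alpha/\Delta$ of $V\setminus A$ is adjacent to $A$. Iterating gives $\sum_v\operatorname{dist}(v,A)\le N\Delta/(\kappa\alpha)$.

At time $s$, let $n^*$ be the largest $n$ with $\vartheta_n\le s$, if there is one, and take $A=\{u:n_u>n^*\}$. Neighboring counters differ by at most one, so $n^*+1-n_v\le\operatorname{dist}(v,A)$. Hence at any time $s$, at most $N\Delta/(\kappa\alpha)$ pairs $(v,n)$ satisfy both $\vartheta_n\le s$ and $n_v(s)\le n$.

Call a display of generation $n$ *late* if it occurs at or after $\vartheta_n+w$. Each late display contributes one such pair for a duration of at least $w$. So at most $N\Delta s/(\kappa\alpha w)$ displays up to time $s$ are late. Choose $w=2\Delta/(\kappa\alpha c_2)$. By (9), for $s\ge s_0$ the expected number of exposed firings that are not late is at least $c_2Ns/2$. The argument that gave (10) now gives, for all $T\ge s_0/\tau$,

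$$\frac1T\sum_{t=1}^T\sum_v\mathbb P\big(v\text{ is exposed at }t\tau\text{ and }\vartheta_{n_v(t\tau)}>t\tau-w-h\big)\ge c_3N/2. \tag{12}$$

Put $r=K\lceil(w+h)/\tau+1\rceil$. Let $\mathcal L$ be generated by all visible histories up to time $t\tau-w-h$, together with those within distance $r$ of $v$ up to time $t\tau$. Every $K$-local forecast $\hat{\mathbf p}_t(v)$ is $\mathcal L$-measurable.

The event that $v$ is active and $\vartheta_{n_v}>t\tau-w-h$ belongs to $\mathcal L$. On this event, the forms of generation $n_v$ that are seen in $\mathcal L$ or pending at $v$ have at most $\alpha N+\Delta^{r+1}$ owners. They cover at most $N/4+(\Delta+1)\Delta^{r+1}$ nodes. This is at most $b$ once $N$ exceeds a bound that does not depend on $t$.

By Lemma 6, $O_v$ is then uniform given $\mathcal L$ and the ring times, so $v$ is blind. Inequalities (11) and (12) give $\mathrm{Reg}_T\ge a^2c_3/(8|\mathcal X|)$ for all $T\ge s_0/\tau$. ∎
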